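# Reliability, Blocklength and the Number of Layers in Broadcasting over Quasi-Static Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered broadcasting is usually designed for infinite blocklength, where a continuum of layers is optimal. This paper determines the rate lost at blocklength $n$ when a client may accept a wrong layer with probability at most $e^{-\gamma}$, where $\ln n\ll\gamma\ll n$. The channel has a single antenna and a known fading law. The law satisfies a smoothness and unimodality condition that covers Rayleigh, Rician and Nakagami fading. The criterion is the conditional value-at-risk (CVaR) rate at a fixed level $\beta\in(0,1]$, which includes the expected rate. We show that layered division multiplexing with about $\mu_\beta(n/\gamma)^{1/3}$ layers comes within $(\kappa_\beta+o(1))(\gamma/n)^{2/3}$ of the infinite-blocklength limit, with explicit constants $\mu_\beta$ and $\kappa_\beta$. We prove a matching converse for arbitrary encoders and decoders, provided that either $\gamma\ge n^{1/7}\ln n$ or the message has $o(n^{1/3}\gamma^{2/3}/\ln n)$ layers. Using a constant factor fewer layers is strictly worse. The converse follows an entropy power along the sample paths of the heat flow, using the sharp Sobolev inequality and the Brunn–Minkowski inequality.

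## I. Introduction

Layered division multiplexing (LDM) lets a base station (BS) serve clients whose channels it does not know. Each client decodes as many superimposed layers as its channel supports [2], [3]. Karasik, Simeone, Jang and Shamai [1] proposed LDM for ultra-reliable services. They measured its performance by the $\beta$-CVaR rate, the mean rate of the worst $\beta$-fraction of clients.

Their model, like the classical one, treats a layer as error-free whenever the channel gain exceeds a threshold. An additional layer then costs nothing, and neither the packet length nor the reliability target enters the design. An ultra-reliable client, however, must decide from a finite block where to stop decoding, and it must almost never deliver a wrong layer. This raises three questions. How much rate does this requirement cost? How many layers should be sent? Can another code do better than LDM?

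The answers come from a simple balance. Approximating the continuum by $M$ layers costs a rate of order $M^{-2}$. Certifying each layer with error probability $e^{-\gamma}$ costs of order $M\gamma/n$ in total. The best compromise loses order $(\gamma/n)^{2/3}$. The difficulty is to prove that codes without any superposition structure must pay both costs.

*Related Work:* The optimal continuum of layers was derived in [2]. The expected capacity for finitely many fading states is analyzed in [4], and codes whose decoder recovers a channel-dependent number of bits are formalized in [5]. Reference [1] studies how to learn a CVaR-optimal allocation from channel samples. These works let the blocklength tend to infinity.

A single message sent over quasi-static fading approaches the outage capacity at speed $O(\ln n/n)$ [6]. Finite-blocklength achievability bounds for superposition over fading are given in [7] for two receivers and in [8] for a given number of layers. For the static Gaussian broadcast channel, a converse with an $O(n^{-1/2})$ remainder appears in [9], and second-order asymptotics were recently obtained in [10]. These converses concern a fixed set of receivers. Our problem has a continuum of receivers, and its penalty can be much smaller than $n^{-1/2}$. The trade-off between erasures and undetected errors for one message is studied in [11], [12].

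The proofs build on several known ideas. Entropy power enters the Gaussian broadcast converse in [13], and its evolution under the heat flow goes back to [14], [15]. A link between Rényi entropy powers and the Sobolev inequality appears in [16]. We also use the $L^2$ method for Feynman–Kac bounds [17] and a high-resolution quantization argument in the style of [18].

*Main Contributions:* Under the fading assumption of Section II, and for $\ln n\ll\gamma\ll n$, we establish the following.

- LDM with threshold decoding loses at most $(\kappa_\beta+o(1))(\gamma/n)^{2/3}$ in CVaR rate.
- No code loses less, to leading order. If $\gamma\ge n^{1/7}\ln n$, this holds even when every bit is a separate layer. For smaller $\gamma$, it is proved for $o(n^{1/3}\gamma^{2/3}/\ln n)$ layers, a range that extends beyond the optimal number.
- We find the exact leading loss when the number of layers is limited to any fixed multiple of $(n/\gamma)^{1/3}$. In particular, the number $\mu_\beta(n/\gamma)^{1/3}$ cannot be reduced by a constant factor.

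*Organization:* Section II defines the problem, and Section III reviews the infinite-blocklength solution. Section IV states the results, Section V evaluates them for Rayleigh fading, and Section VI concludes. The proofs are in the Appendix.

*Notation:* Rates are in nats. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\varphi_t$ for the density of $\mathcal{CN}(0,tI_n)$. The positive constants $c,C$ depend only on the fading law, $\beta$ and the power, and may change from line to line. The blocklength is always assumed sufficiently large.

## II. System Model and Problem Definition

A single-antenna BS sends $X\in\mathbb C^n$ over a fading channel that is constant during the block. Each client knows its own channel coefficient, while the BS knows only the distribution. After equalization, a client with power gain $\mathrm g$ observes
$$Y=X+\sqrt{\mathrm t}\,Z,\qquad \mathrm t=1/\mathrm g,\qquad Z\sim\mathcal{CN}(0,I_n).$$

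**Assumption 1.** We have $\mathbb E\,\mathrm g<\infty$. The noise level $\mathrm t$ has a positive, continuously differentiable density on $(0,\infty)$, which is nondecreasing up to some point and has negative derivative beyond it.

This holds for Rayleigh, Rician and Nakagami fading, for which $g^2p_{\mathrm g}(g)$ is strictly log-concave.

An $(n,M,\epsilon)$ *code* is specified as follows.

- The message $W$ is a finite string of independent uniform bits, divided into at most $M$ consecutive blocks called layers. The value $M=\infty$ means that there is no restriction.
- The encoder is any map $W\mapsto X(W)$ with $\mathbb E\|X\|^2\le nP$.
- The decoder maps $(Y,\mathrm t)$ to an estimate of the first few layers. It chooses how many, possibly none.
- An *undetected error* occurs if the output is not a prefix of $W$. Its probability, averaged over message, noise and fading, is at most $\epsilon$.

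The delivered rate is $\mathrm R=(K\ln2)/n$ if the decoder outputs $K$ bits without error, and $\mathrm R=0$ otherwise. Using the variational form in [1], [19], the $\beta$-CVaR rate is
$$\sup_{r\ge0}\Big\{r-\frac1\beta\mathbb E(r-\mathrm R)^+\Big\}=\frac1\beta\int_0^\infty\big(\Pr[\mathrm R>r]-1+\beta\big)^+dr. \tag{1}$$
We denote its supremum over all $(n,M,\epsilon)$ codes by $R_\beta(n,M,\epsilon)$. The parameters $\beta\in(0,1]$ and $P>0$ are fixed, and we set
$$\gamma=\ln(1/\epsilon),\qquad \theta=\gamma/n,\qquad \delta=\theta^{1/3}.$$

## III. Infinite Blocklength

The noise level of the worst $\beta$-fraction of clients has distribution function
$$F(t)=\beta^{-1}\big(\Pr[\mathrm t\le t]-1+\beta\big)^+,$$
with density $f$. This section writes the solution of [2] for the law $F$ in the form used later.

Since $\mathbb E\,\mathrm g<\infty$, the ratio $F(t)/t$ vanishes at both $0$ and $\infty$. Let $t_1$ maximize it, so that $F(t_1)=t_1f(t_1)$. If $f$ were nondecreasing on $(0,t_1]$, this identity would make it constant there, contradicting $F(t)/t\to0$. Hence $f'<0$ on $[t_1,\infty)$.

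On this half-line, $F/f-t$ increases from $0$ to $\infty$. Let $t_2$ be the point where it equals $P$, and put $\nu=f(t_2)$. The optimal rate profile and its value are
$$R^*(t)=\begin{cases}\ln(f(t_1)/\nu),&t\le t_1,\\ \ln (f(t)/\nu),&t_1\le t\le t_2,\\ 0,&t\ge t_2,\end{cases}\qquad C_\beta=\int R^*\,dF .$$

Define $\hat F(t)=\nu\int_0^te^{R^*}$. Then $\hat F=F$ on $[t_1,t_2]$. Elsewhere $\hat F\ge F$, by the choice of $t_1$ and the concavity of $F$ beyond $t_1$. Consequently,
$$\int_0^\infty(e^{R^*}-1)\,dt=P,\qquad C_\beta=\int R^*\,d\hat F. \tag{2}$$

The number $\nu$ is the Lagrange multiplier of the power constraint. The Lagrangian cost of using rate $r$ in place of $R^*(t)$ is
$$H_t(r)=\nu\big[e^r-e^{R^*(t)}(1+r-R^*(t))\big]\ge0. \tag{3}$$

## IV. Finite Blocklength

### A. Optimal CVaR Rate

Let $\alpha=f'^2/(24f)$. Near noise level $t$, layers whose thresholds are $\ell$ apart will cost $\alpha\ell^2$ per unit length for quantization and $\theta F/\ell$ for reliability. A limit on the number of layers adds a multiplier $\omega\ge0$. Elementary calculus gives
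$$\min_{\ell>0}\Big\{\alpha\ell^2+\frac{\theta(F+\omega)}{\ell}\Big\}=\delta^2\Big(\frac{9(F+\omega)^2f'^2}{32f}\Big)^{1/3}, \tag{4}$$
with minimizer $\ell_\omega=\delta\,(12(F+\omega)f/f'^2)^{1/3}$. Accordingly, define
$$\Phi(\omega)=\int_{t_1}^{t_2}\Big(\frac{9(F+\omega)^2f'^2}{32f}\Big)^{1/3}dt,$$
$$\kappa_\beta=\Phi(0),\qquad \mu_\beta=\Phi'(0)=\int_{t_1}^{t_2}\Big(\frac{f'^2}{12Ff}\Big)^{1/3}dt .$$
For $0<\mu<\infty$, let $\kappa_\beta(\mu)=\max_{\omega\ge0}\{\Phi(\omega)-\omega\mu\}$, and let $\kappa_\beta(\infty)=\kappa_\beta$. The derivative $\Phi'$ decreases from $\mu_\beta$ to $0$. Therefore $\kappa_\beta(\mu)=\kappa_\beta$ for $\mu\ge\mu_\beta$, and $\kappa_\beta(\mu)>\kappa_\beta$ for $\mu<\mu_\beta$.

**Theorem 1.** *Let Assumption 1 hold. Let $\epsilon$ and $M$ depend on $n$ so that $\gamma/\ln n\to\infty$, $\gamma/n\to0$ and $M(\gamma/n)^{1/3}\to\mu\in(0,\infty]$. Suppose also that*
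$$\min\{M,\sqrt{n/\gamma}\}\,\ln n=o(n^{1/3}\gamma^{2/3}). \tag{5}$$
*Then*
$$R_\beta(n,M,\epsilon)=C_\beta-\big(\kappa_\beta(\mu)+o(1)\big)\Big(\frac{\ln(1/\epsilon)}{n}\Big)^{2/3}.$$

Condition (5) is automatic if $\mu<\infty$. It is also automatic for every $M$, including $M=\infty$, if $\gamma\ge n^{1/7}\ln n$. The latter case gives the optimal undetected-error exponent near $C_\beta$, with no restriction on the code.

**Corollary 1.** *Under Assumption 1, the upper and lower limits of $R_\beta(n,\infty,e^{-n\theta})$ as $n\to\infty$ both equal $C_\beta-(\kappa_\beta+o(1))\theta^{2/3}$ as $\theta\to0$.*

*Proof:* Otherwise, a diagonal sequence with $\theta\to0$ and $n\theta\ge\sqrt n$ would contradict Theorem 1. ∎

Thus a small rate back-off $\Delta$ buys an exponent asymptotic to $(\Delta/\kappa_\beta)^{3/2}$. Theorem 1 follows from the next two propositions.

### B. Achievability

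**Proposition 1.** *Under the hypotheses of Theorem 1, with or without (5), LDM with successive threshold decoding attains a CVaR rate of at least $C_\beta-(\kappa_\beta(\mu)+o(1))\delta^2$.*

*Proof:* See Appendix A. ∎

Each layer receives a margin of about $\gamma$ nats. The random fluctuations of its decoding threshold average out over the fading.

### C. Converse

**Proposition 2.** *Under the hypotheses of Theorem 1, $R_\beta(n,M,\epsilon)\le C_\beta-(\kappa_\beta(\mu)-o(1))\delta^2$.*

*Proof:* See Appendix B. ∎

The proof places all clients on one Brownian path, with the noise level as time. The power constraint limits the total growth of an entropy power along this path. While the output determines $k$ bits, this entropy power grows at speed at least $2^{k/n}$, up to small errors.

When a bit ceases to be reliable, its log-likelihood ratio falls from about $\gamma$ to a much smaller value. A fast fall forces extra growth proportional to $\gamma/n$. A slow fall leaves many clients with bits that they can decode but cannot certify. These alternatives force an efficient code to behave like a quantizer that pays for each of its steps.

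## V. Numerical Example

For unit-variance Rayleigh fading and $\beta=1$, we have $t_1=1$ and $t_2=(1+\sqrt{1+4P})/2$. The constants become
$$\kappa_1=\Big(\frac9{32}\Big)^{1/3}\int_{1/t_2}^1\Big(\frac2g-1\Big)^{2/3}e^{-g}\,dg,\qquad \mu_1=12^{-1/3}\int_{1/t_2}^1\Big(\frac2g-1\Big)^{2/3}dg .$$
At $P=20$ dB, quadrature gives $\kappa_1\approx0.98$ and $\mu_1\approx0.95$. For $\epsilon=10^{-9}$, the leading terms suggest three or four layers at $n=10^3$, and seven or eight at $n=10^4$. These values are only indicative, since Theorem 1 is asymptotic.

As $\mu\to0$, the loss in Theorem 1 reduces to the quantization loss $(\int_{t_1}^{t_2}\alpha^{1/3})^3/M^2$, here about $0.42/M^2$ bits. For $M=3,4,5$, this gives $0.047$, $0.026$ and $0.017$ bits. The corresponding infinite-blocklength gaps in [1, Fig. 3] are $0.044$, $0.026$ and $0.017$ bits.

## VI. Conclusion

Under the conditions of Theorem 1, ultra-reliable layered broadcasting loses a rate of order $(\ln(1/\epsilon)/n)^{2/3}$. LDM attains the optimal constant with a number of layers of order $(n/\ln(1/\epsilon))^{1/3}$.

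We have not proved the converse when (5) fails, which requires both $\gamma<n^{1/7}\ln n$ and many more layers than our construction uses. Other open cases are $\gamma=O(\ln n)$, multiple transmit antennas, and a fading law that must be learned from samples as in [1].

## Appendix

### A. Proof of Proposition 1

*1) Allocation.* Let $\omega$ be the maximizer defining $\kappa_\beta(\mu)$, with $\omega=0$ if $\mu=\infty$. Then $\int_{t_1}^{t_2} dt/\ell_\omega=\Phi'(\omega)/\delta$ and $\Phi'(\omega)=\min\{\mu,\mu_\beta\}$. We can therefore choose $t_1=y_0<\dots<y_{M'}=t_2$ with $M'\le M$ and cell lengths $(1+o(1))\ell_\omega$.

Let $z_m$ be the midpoint of $[y_{m-1},y_m]$, and put $z_0=0$. Let $r_m$ be $R^*(y_{m-1})$ rounded to a multiple of $(\ln2)/n$, with $r_{M'+1}=0$. Layer $m$ has rate $\rho_m=r_m-r_{m+1}\asymp\delta$. In this proof, the layers are decoded in the order $M',\dots,1$.

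Put $\theta'=(\gamma+3\ln n)/n$ and $I_0=0$. Define the powers $P_m=I_m-I_{m-1}\asymp\delta$ by
$$\ln\frac{z_m+I_m}{z_m+I_{m-1}}=\rho_m+\theta'. \tag{6}$$
Let $L=r_m$ on $(z_{m-1},z_m]$ and $L=0$ beyond $z_{M'}$. The numbers $T_m=e^{r_m}(z_m+I_{m-1})$ satisfy
$$T_{m+1}=e^{\theta'}T_m+e^{r_{m+1}}(z_{m+1}-z_m),\qquad z_{M'}+I_{M'}=e^{\theta'}T_{M'} .$$
Hence $\nu T_m=F(z_m)+o(1)$, and the total power is
$$I_{M'}=\int_0^\infty(e^L-1)\,dt+(e^{\theta'}-1)\sum_mT_m .$$
A cell of length $\ell$ contributes $(1+o(1))\alpha\ell^3$ to $\int H_t(L)\,dt$. By (2)–(4),
$$\begin{aligned}C_\beta-\int L\,dF+\nu(I_{M'}-P)&=\int H_t(L)\,dt+(1+o(1))\theta\sum_mF(z_m)\\&=(\kappa_\beta(\mu)+o(1))\delta^2.\end{aligned} \tag{7}$$

On each cell, $L-R^*$ is odd about the midpoint up to $o(\delta)$. Thus $\int L\,dF-C_\beta=o(\delta)$, and (7) gives $I_{M'}-P=o(\delta)$.

Multiply all thresholds and powers by $s=(1-1/n)P/I_{M'}=1+o(\delta)$. This preserves (6) and makes the total power $(1-1/n)P$. Since
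$$\sum_m\rho_mz_mf(z_m)=-\int_{t_1}^{t_2}tf'(t)\,dt+O(\delta)=\nu P+O(\delta),$$
Taylor's formula and (7) give
$$\sum_m\rho_mF(sz_m)=C_\beta-(\kappa_\beta(\mu)+o(1))\delta^2. \tag{8}$$
From now on, $z_m$, $I_m$ and $P_m$ denote the rescaled values.

*2) Decoding.* Draw independent codebooks with i.i.d. $\mathcal{CN}(0,P_m)$ entries, and transmit the sum of the selected codewords. Let $S$ be the output after subtracting the layers already accepted. Layer $m$ is accepted if exactly one of its codewords $x$ passes the test
$$\imath_m(x)=\ln\frac{\varphi_{t+I_{m-1}}(S-x)}{\varphi_{t+I_m}(S)}\ge n(\rho_m+\theta').$$
Otherwise decoding stops.

We analyze all tests with the true earlier codewords subtracted. A wrong codeword is then independent of $S$ and satisfies $\mathbb Ee^{\imath_m}=1$. So the probability that any wrong codeword passes is at most $M'e^{-n\theta'}\le\epsilon/n^2$.

For the true codeword, diagonalizing the quadratic form in $\imath_m$ shows that
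$$\imath_m\overset{d}{=}n\ln\frac{t+I_m}{t+I_{m-1}}+\sqrt{\frac{nP_m}{t+I_m}}\;\xi .$$
Here $\sqrt n\,\xi$ is a sum of $n$ independent differences of two independent unit exponentials. In particular, $\xi$ is symmetric with variance $2$. The probability of passing is $\Pr[\xi/\sqrt{nP_m}\ge h_m(t)]$, where
$$h_m(t)=\sqrt{t+I_m}\int_{z_m}^t\frac{dv}{(v+I_m)(v+I_{m-1})}.$$

We have $|h_m(t)|\ge c\min\{|t-z_m|,1\}$ for all $t$. On a fixed neighborhood of $z_m$, we also have $h_m'\ge c$ and $|h_m''|\le C$. Invert $h_m$ there and expand to second order. The linear term vanishes by symmetry, and Bernstein's inequality controls the tails of $\xi$. Averaged over the fading, the test is therefore passed with probability $\Pr[\mathrm t\le z_m]+O(1/(n\delta))$.

Consecutive thresholds are at least $c\delta$ apart. By Bernstein's inequality again, the probability of passing test $m$ and failing a given earlier test is at most $2e^{-cn\delta^3}=2e^{-c\gamma}$. Hence, on average over the codebooks,
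$$\Pr[\mathrm R\ge r_m]\ge\Pr[\mathrm t\le z_m]-O(1/(n\delta)),\qquad \frac1{n\delta}=\frac{\delta^2}{\gamma}=o(\delta^2).$$

*3) Choice of a codebook.* By (1), the CVaR rate is at least
$$\Xi=\beta^{-1}\sum_m\rho_m\big(\Pr[\mathrm R\ge r_m]-1+\beta\big).$$
This is a bounded function of the codebooks, and its mean is at least (8) minus $o(\delta^2)$.

By Markov's inequality, the error constraint fails with probability at most $n^{-2}$. The average power has mean $(1-1/n)P$. Its variance is at most $C\sum_me^{-n\rho_m}$, because messages that differ in every layer have independent codewords. So the power constraint fails with probability $o(1/n)$. Some codebook therefore meets both constraints and has $\Xi\ge\mathbb E\Xi-O(1/n)$. ∎

### B. Proof of Proposition 2

Fix a small $\eta>0$, write $\kappa=\kappa_\beta(\mu)$, and set
$$\lambda_0=20\ln n,\quad\lambda_1=\eta\gamma,\quad\lambda_2=(1-\eta)\gamma,\quad d=\eta^2\sqrt\theta,\quad t_0=n^{-2}.$$
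Note that $\delta^2\ll d\ll\delta$. The constants $c,C$ do not depend on $\eta$. Terms written $o(\cdot)$ or $O(\cdot)$ may depend on $\eta$ and $\mu$, but not on the code. We write *w.h.p.* for probability $1-O(n^{-2})$.

Fix $0<a<t_1$ and $b>t_2$ such that
$$F(s)\le\hat F(s/2)\ \text{ for }s\le a,\qquad \hat F(b)\ge1. \tag{9}$$
This is possible because $F(s)/s\to0$ and $\hat F'\ge\nu$.

*1) Reductions.* From now on, let $\mathrm t$ have law $F$. By (1), the CVaR rate is at most $\mathbb E\mathrm R$. The undetected error probability is now at most $\epsilon/\beta$. Put $P_W=\|X(W)\|^2/n$ and
$$G=\mathrm R-C_\beta-\nu(P_W-P).$$
By the power constraint, it suffices to bound $\mathbb EG$ from above.

Consider the probability density
$$\psi_t(y)=\frac{\Gamma(2n)}{\Gamma(n)}(\pi nt)^{-n}\Big(1+\frac{\|y\|^2}{nt}\Big)^{-2n}.$$
Using $\Gamma(2n)/\Gamma(n)\ge n^n$ and $e^{-v}(1+2v)^2\le4$ for $v\ge0$, we get
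$$\varphi_t(y-X(W))\le e^{nA/2}\psi_t(y),\qquad A=4\ln(2+4P_W/t).$$
Under an output law independent of $W$, a guess of $k$ bits is correct with probability $2^{-k}$. Hence a correct output of length $k$ with $k\ln2>nA$ has probability at most $2^{-k/2}$. Summing over $k>4n$ gives $\mathbb E[\mathrm R;\mathrm R>A]\le C4^{-n}$.

Choose $P_0\ge2P$ so that $4\ln(2+4p\,\mathbb E\mathrm g)-C_\beta-\nu(p-P)\le-1$ for all $p\ge P_0$. Call a message *retained* if $P_W\le P_0$. At least half the messages are retained. By Jensen's inequality, the others contribute at most $-\Pr[P_W>P_0]+C4^{-n}$ to $\mathbb EG$.

We henceforth condition on a retained message. It suffices to prove
$$\mathbb EG\le-(1-C\eta)\kappa\delta^2+o(\delta^2). \tag{10}$$

Noise levels $\mathrm t\le2t_0$ contribute $O(1/n)$ to $\mathbb E\mathrm R$, because $A\le C\sqrt{\mathrm g}\le C\mathrm g/n$ there. For larger noise levels, $A\le9\ln n$. At a cost of $O(1/n)$, we thus credit only outputs with $\mathrm t>2t_0$ and $2^{K/n}\le n^9$. All bit indices and prefix lengths below are restricted to this range, so there are fewer than $n^2$ of them.

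*2) Heat flow.* Let $Y_t=X+B_t$, where $B$ is a Brownian motion with $B_t\sim\mathcal{CN}(0,tI_n)$, independent of $W$ and $\mathrm t$. Its generator is $\frac14\Delta$, and the decoder observes $Y_{\mathrm t}$.

The *mixture* of a binary string $u$ is the sum of $\varphi_t(y-X(w))$ over the retained messages $w$ extending $u$, weighted by their original probabilities. It solves $\partial_tq=\frac14\Delta q$ and has mass at most $2^{-|u|}$. Given that $W$ starts with $u$, the density of $Y_t$ is proportional to this mixture.

Let $p_i$ be the mixture of the first $i$ bits of $W$, and let $p=p_0$. Let $q_i$ be the mixture of the same string with its last bit flipped. Then $p=p_k+\sum_{i\le k}q_i$. Define
$$\Lambda_i(t)=\ln\frac{p_i}{q_i}(t,Y_t),$$
with $\Lambda_i=\infty$ if $q_i=0$. A length $k$ is *resolved* at time $t$ if $\Lambda_i(t)\ge\lambda_0$ for all $i\le k$.

For a nonzero mixture $q$, define the pointwise entropy power and its drift by
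$$N[q]=\frac{q^{-1/n}}{\pi e},\qquad Q[q]=\Big(\partial_t+\frac\Delta4\Big)N[q]=\frac{N[q]}{4n}\Big[\Big(1+\frac1n\Big)\|\nabla\ln q\|^2-\frac{2\Delta q}{q}\Big]. \tag{11}$$
Write $N_t$ and $Q_t$ for $N[p]$ and $Q[p]$ evaluated at $(t,Y_t)$. Since $p\le(\pi t)^{-n}$, we have $N_t\ge t/e$.

**Proposition 3.** *We have*
$$\mathbb E\int_{t_0}^bQ_t\,dt\le\mathbb EP_W+b+\frac{C\ln n}n,\qquad \mathbb E\Big(\int_{t_0}^b|Q_t|\,dt\Big)^2\le C\ln^2n .$$
*With probability $1-o(1)$, we have $N_t\ge\int_{t_0}^tQ_s\,ds-n^{-1/4}$ for all $t\in[t_0,b]$.*

*Proof:* See Appendix C. ∎

**Proposition 4.** *W.h.p., the following hold for all indices and all $[s,t]\subset[t_0,b]$.*

*(a) $N_t\le C$ and $\Lambda_i(s)\ge\Lambda_i(t)-C\ln n$.*

*(b) If $k$ is resolved throughout $[s,t]$, then*
$$\int_s^t(Q_v-2^{k/n})\,dv\ge-\frac{C\ln n}n .$$

*(c) Suppose that $s\ge a$ and $t-s\le d$. If $i$ is resolved and $\Lambda_i\le\gamma$ throughout $[s,t]$, then*
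$$\int_s^t(Q_v-2^{i/n})\,dv\ge\frac{N_s\Lambda_i(s)-N_t\Lambda_i(t)}n-C\eta^2\theta. \tag{12}$$

*For each fixed $t>b$, the second inequality in (a) also holds w.h.p. for all $i$ and $s\in[t_0,b]$, with constants independent of $t$.*

*Proof:* See Appendix D. ∎

*3) From the decoder to a path functional.* For $j=1,2$, let $L_j(t)$ be the largest value $(k\ln2)/n$ such that $k$ is zero or a layer boundary and
$$\Lambda_i(s)>\lambda_j\quad\text{for all }i\le k\text{ and }s\in[t_0,t].$$
These are nonincreasing, right-continuous step functions, and $L_1\ge L_2$.

Fix a noise level and an index $i$. On the set where the decoded $i$-bit prefix has log-likelihood ratio at most $\lambda$, its mixture is at most $e^\lambda$ times the flipped mixture. Therefore
$$\Pr[\text{first }i\text{ bits output correctly},\ \Lambda_i\le\lambda]\le e^\lambda\Pr[\text{first output error is at bit }i].$$
Take $\lambda=(1-\eta/2)\gamma$, sum over $i$, and average over $\mathrm t$. The result is at most $(2/\beta)e^{-\eta\gamma/2}$. Together with Proposition 4(a), this gives
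$$\mathbb E\mathrm R\le\mathbb E\int_{2t_0}^\infty L_2(\min\{t,b\})\,dF(t)+O(1/n).$$

Let $\tilde L(t)=L_2(\min\{2t,a\})$ for $t<a$, and let $\tilde L=L_2$ on $[a,b]$. Each superlevel set of $L_2(\min\{t,b\})$ has the form $[t_0,s)$, with $s\le b$ or $s=\infty$. Its $F$-measure is at most $\hat F(s/2)$ if $s\le a$, at most $\hat F(s)$ if $a<s\le b$, and at most $\hat F(b)$ if $s=\infty$. This follows from (9) and $F\le\hat F$. Integrating over the levels yields
$$\mathbb E\mathrm R\le\mathbb E\int_{t_0}^b\tilde L\,d\hat F+O(1/n).$$

Define
$$D=\nu\int_{t_0}^b\big[Q_t-e^{R^*}(1+\tilde L-R^*)\big]dt .$$
By (2) and Proposition 3,
$$\mathbb EG\le-\mathbb ED+O(\ln n/n). \tag{13}$$
We now bound $D$ from below on a path satisfying Proposition 4.

*4) Epochs and windows.* Partition $[a,b]$ into *epochs* as follows. An epoch starting at $\tau$ uses the length $k$ given by $(k\ln2)/n=L_1(\tau)$. It ends when $\min_{i\le k}\Lambda_i$ first reaches $\lambda_0$, or at $b$. The length decreases strictly from one epoch to the next, so the number $J$ of epochs is finite and at most $M+1$.

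During an epoch, $k$ is resolved and $e^{L_1}\le2^{k/n}$. By Proposition 4(b), every union $\Omega\subset[a,b]$ of $j$ intervals satisfies
$$\int_\Omega(Q-e^{L_1})\ge-C(J+j)\frac{\ln n}n. \tag{14}$$
Next, split $[t_0,a]$ at the points $a/2,a/4,\dots$. On each piece, apply Proposition 4(b) with the length given by $L_2$ at the right endpoint. This gives
$$\int_{t_0}^a(Q-e^{\tilde L})\ge-\frac{C\ln^2n}n. \tag{15}$$

A *window* is an interval satisfying the hypotheses of Proposition 4(c) for a bit $i$ with $\Lambda_i(s)\le\lambda_2$. Its *gain* is the right side of (12). On a window we have $e^{L_2}\le2^{i/n}$.

Take any $j$ nonoverlapping windows, with gains $\Gamma_1,\dots,\Gamma_j$, and let $\Omega$ be their complement in $[a,b]$. Combining (3), (12), (14) and (15), and using $e^{R^*}\ge1$, we obtain
$$\begin{aligned}D\ge{}&\int_{t_0}^aH_t(\tilde L)\,dt+\int_\Omega\big[H_t(L_1)+\nu(L_1-L_2)\big]dt\\&+\nu\sum_{l=1}^j\Gamma_l-C(J+j+\ln n)\frac{\ln n}n.\end{aligned} \tag{16}$$

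*5) Bounding the number of epochs.* Let $J'$ count the epochs of duration at most $d$, excluding the last epoch. Then $J\le J'+\min\{M,b/d\}+2$.

In each of these $J'$ epochs, some $\Lambda_i$ falls from $\lambda_1$ to $\lambda_0$. The interval from its last visit to $\lambda_1$ until the end of the epoch is a window. Since $a/e\le N_t\le C$, its gain is at least $c\eta\theta$ when $\eta$ is small. Now (5), (16) and $\ln n=o(\gamma)$ give
$$D\ge c\eta\theta J'-o(\delta^2)\ge-o(\delta^2). \tag{17}$$

In the rest of the pathwise argument, we may assume $D\le\kappa\delta^2$. Then $J'=O(1/\delta)$, and hence $J\ln n/n=o(\delta^2)$.

Apply (16) with no windows, and use $H_t(r)\ge\frac\nu2(r-R^*(t))^2$ for $r\ge0$. It follows that $\tilde L$ on $[t_0,a]$ and $L_1$ on $[a,b]$ are within $o(1)$ of $R^*$ in $L^2$. By (14) and (15), $\nu\int_{t_0}^tQ\ge\hat F(t)-o(1)$. On the last event of Proposition 3, we conclude that
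$$\nu N_t\ge\hat F(t)-o(1)\quad\text{uniformly on }[a,b]. \tag{18}$$

*6) Fast and slow jumps.* Let $z\in[t_1,t_2]$ be a jump of $L_1$, and let $i$ be the smallest bit with $\Lambda_i(z)=\lambda_1$. Then $i$ is resolved up to time $z$, and $L_1(z)$ corresponds to the last layer boundary before $i$.

Call the jump *fast* if $\Lambda_i(s)\ge\lambda_2$ for some $s\in[z-d,z]$. The last such $s$ gives a window $[s,z]$. By (18) and $F(z)\ge F(t_1)>0$, its gain satisfies
$$\nu\Gamma\ge(1-C\eta)\theta F(z).$$

Otherwise the jump is *slow*, and $L_2\le L_1(z)$ throughout $[z-d,z]$. By considering the last slow jump in $(t,t+d]$, we see that
$$L_1(t)-L_2(t)\ge\text{total size of the slow jumps in }(t,t+d]. \tag{19}$$

Choose a maximal set $z_1,\dots,z_j$ of fast jumps at mutual distances greater than $d$. Then $j\le M$, and their windows are disjoint. Put $\mathcal Z=\bigcup_l[z_l-d,z_l+d]$, and let $S$ be the total size of the jumps of $L_1$ in $[t_1,t_2]\setminus\mathcal Z$.

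Every jump $z$ counted in $S$ is slow, and $[z-d,z]$ misses the chosen windows. Thus (19) gives $\int_\Omega(L_1-L_2)\ge dS$. Substituting into (16), and absorbing $Cj\ln n/n$ into the gains, yields
$$D\ge(1-C\eta)\Big[\int_{[t_1,t_2]\setminus\mathcal Z}H_t(L_1)\,dt+\nu dS+\theta\sum_lF(z_l)\Big]-o(\delta^2). \tag{20}$$

**Proposition 5.** *Fix $\omega\ge0$. For any nonincreasing step function $L_1$ and any points $z_1,\dots,z_j\in[t_1,t_2]$, with $\mathcal Z$ and $S$ defined as above, the bracket in (20) is at least $(\Phi(\omega)-o(1))\delta^2-\omega\theta j$.*

*Proof:* See Appendix E. ∎

Choose $\omega$ as in Appendix A and use $j\le M$. With probability $1-o(1)$, we obtain $D\ge(1-C\eta)\kappa\delta^2-o(\delta^2)$.

On the remainder of the event of Proposition 4, inequality (17) applies. The complement of that event contributes $O(\ln n/n)$ to $\mathbb ED$, by Cauchy–Schwarz, Proposition 3 and $\tilde L\le9\ln n$. So (13) implies (10). Letting $\eta\to0$ completes the proof. ∎

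### C. Proof of Proposition 3

Let $\langle\cdot\rangle$ denote the posterior average over the codewords of a mixture $q$. Differentiation gives
$$\nabla\ln q=-\frac2t\langle y-X\rangle,\qquad\frac{\Delta q}q=\frac4{t^2}\big(\langle\|y-X\|^2\rangle-nt\big). \tag{21}$$

With $v=\|y\|^2/n$, the function $\psi(y)=\Gamma(n)\pi^{-n}\|y\|^{-2n}v/(1+v)^2$ is a probability density. Define $N[\psi]$ as in (11). Stirling's formula gives
$$N[\psi]=(1+O(\ln n/n))\,v^{1-1/n}(1+v)^{2/n}. \tag{22}$$
Since $\mathbb E[(\psi/p)(Y_t)]\le2$, Hölder's inequality shows that
$$\mathbb EN_t^j\le2^{j/n}\big(\mathbb E\,N[\psi]^{jn/(n-j)}\big)^{1-j/n}.$$
For $t\le b$, each fixed moment of $v$ is bounded, and $\mathbb Ev=\mathbb EP_W+t$. Taking $j=4$ gives $\mathbb EN_t^4\le C$. Taking $j=1$, and using $v(1+v)^{2/(n-1)}\le v+Cv^2/n$, gives
$$\mathbb EN_b\le\mathbb EP_W+b+C\ln n/n .$$

By (21), conditional Jensen and Cauchy–Schwarz, we have $\mathbb EQ_t^2\le C/t^2$ and $\mathbb E\|\nabla N[p](t,Y_t)\|^2\le C/(nt)$. The first of these bounds and Minkowski's inequality prove the second claim.

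By Itô's formula, $N_t-N_{t_0}-\int_{t_0}^tQ$ is a martingale with variance at most $C\ln n/n$. Since $N_{t_0}\ge0$, taking expectations proves the first claim, and Doob's inequality proves the last. ∎

### D. Proof of Proposition 4

*1) Discretization.* Take a grid of mesh $n^{-20}$ in $[t_0,b]$. Gaussian tail bounds show that, w.h.p., $\|Y_t\|^2\le Cn$ throughout and $\|Y_t-Y_s\|\le n^{-8}$ whenever $|t-s|\le n^{-20}$. We work on this event.

By (21), every mixture satisfies $\|\nabla\ln q\|^2+|\Delta q/q|\le Cn^5$ on the ball $\|y\|^2\le Cn$. For $t\ge a$, the bound improves to $Cn$. Thus $\ln q(t,Y_t)$ varies by $O(n^{-5})$ between neighboring grid points.

By Markov's inequality, w.h.p. $\psi/p\le n^{50}$ at all grid points. So (22) gives $N_t\le C$ throughout. If $k$ is resolved, then $\sum_{i\le k}q_i\le n^{-18}p_k$. Hence, along the path,
$$N[p_k]=N_t+O(n^{-10}),\qquad Q[p_k]=Q_t+O(n^{-10}). \tag{23}$$

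These bounds and $2^{k/n}\le n^9$ show that it suffices to treat intervals with endpoints on the grid. There are $O(n^{42})$ choices of an index and two endpoints. A failure probability of $n^{-50}$ for each choice is therefore enough.

*2) Proof of (a).* Condition on the first $i$ bits, and suppose $q_i\ne0$. The gradient $\nabla\Lambda_i=\nabla\ln(p_i/q_i)$ is bounded, by (21). Direct differentiation shows that $\varrho=\sqrt{p_iq_i}$ solves
$$\partial_t\varrho=\tfrac14\Delta\varrho+\tfrac1{16}\|\nabla\Lambda_i\|^2\varrho .$$
Apply the Feynman–Kac formula from time $s$ to time $t$, and integrate against $\sqrt{p_i/q_i}$ at time $t$. Since $p_i$ has constant mass, we get
$$\mathbb E\exp\Big(\frac1{16}\int_s^t\|\nabla\Lambda_i\|^2+\frac{\Lambda_i(t)-\Lambda_i(s)}2\Big)=1 .$$
By Markov's inequality, w.h.p. all intervals satisfy
$$\int_s^t\|\nabla\Lambda_i\|^2\le8\big(\Lambda_i(s)-\Lambda_i(t)\big)+C\ln n. \tag{24}$$
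This proves (a). The same identity holds for $t>b$, which proves the last statement of the proposition.

*3) Proof of (b).* The sharp Sobolev inequality [20], [21] states that, for $n\ge2$ and smooth compactly supported $v$ on $\mathbb R^{2n}$,
$$\int\|\nabla v\|^2\ge4\pi n(n-1)\Big(\frac{\Gamma(n)}{\Gamma(2n)}\Big)^{1/n}\Big(\int|v|^{2n/(n-1)}\Big)^{1-1/n}.$$
The constant is at least $\pi e(n-1)$, because $\Gamma(2n)/\Gamma(n)\le\exp\int_n^{2n}\ln x\,dx=(4n/e)^n$.

Condition on the first $k$ bits. Put $q=p_k$ and $\sigma=(n-1)/(2n)$. From (11),
$$-q^\sigma\Delta q^\sigma=\pi e(n-1)\,Q[q]\,q .$$
For a smooth compactly supported $\zeta$ and $v=\zeta q^\sigma$, integration by parts therefore gives
$$\int\|\nabla v\|^2=\pi e\int\big(N[q]\|\nabla\zeta\|^2+(n-1)Q[q]\zeta^2\big)q .$$
Since $\int q\le2^{-k}$, Hölder's inequality gives $(\int|v|^{2n/(n-1)})^{1-1/n}\ge2^{k/n}\int\zeta^2q$. Hence
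$$\int\big(Q[q]-2^{k/n}\big)\zeta^2q\ge-\frac1{n-1}\int N[q]\,\|\nabla\zeta\|^2q. \tag{25}$$

Let $C_1$ exceed the bound on $N_t$ by one. Let $\chi\in[0,1]$ be a smooth function of $N[q]$ that equals $1$ for $N[q]\le C_1$ and $0$ for $N[q]\ge2C_1$. Define
$$V=\frac{n-1}{16C_1}\chi^2\big(Q[q]-2^{k/n}\big)+\frac14\|\nabla\chi\|^2 .$$
This potential is smooth and compactly supported in $y$. Applying (25) to $\chi\zeta$ gives, for every smooth $\zeta$,
$$\int\Big(\frac14\|\nabla\zeta\|^2+V\zeta^2\Big)q\ge0 .$$

Let $\varrho$ solve $\partial_t\varrho=\frac14\Delta\varrho-V\varrho$ with $\varrho=q$ at time $s$, and put $\zeta=\varrho/q$. The function $\zeta$ is bounded, while $\varrho$, $q$ and their derivatives have Gaussian decay. We may thus integrate by parts to get
$$\frac d{dt}\int\zeta^2q=-2\int\Big(\frac14\|\nabla\zeta\|^2+V\zeta^2\Big)q\le0 .$$
The Feynman–Kac formula and Cauchy–Schwarz now give
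$$\mathbb E\exp\Big(-\int_s^tV(v,Y_v)\,dv\Big)=\frac{\int\zeta q}{\int q}\le1 .$$
So $\int_s^tV\ge-50\ln n$, except with probability $n^{-50}$. While $k$ is resolved, (23) shows that $\chi=1$ and $\nabla\chi=0$ along the path. A second use of (23) proves (b).

*4) A pointwise bound.* Let $t\in[a,b]$, and let $q$ be a mixture of mass at most $2^{-i}$. We claim that
$$Q[q]\ge2^{i/n}-C\sqrt\theta\,N[q] \tag{26}$$
on the ball $\|y\|^2\le Cn$, outside a set of $q$-measure at most $2^{-i}e^{-2\gamma}$.

By scaling, it suffices to treat mass one and $i=0$. In that case $c\le N[q]\le C$ on the ball. By (21), conditional Jensen and the Chernoff bound for $\|B_t\|^2$, we have $\Delta q/q\le C\sqrt{n\gamma}$ outside a set of $q$-measure $e^{-3\gamma}$.

To control the gradient, divide the ball into $O(n)$ slices $\{h\le q<eh\}$. Put $N_h=h^{-1/n}/(\pi e)$. Let $\mathcal A$ be the part of one slice on which
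$$\|\nabla\ln q\|\le2\sqrt{n/N_h}-C_2\sqrt\gamma ,$$
where $C_2$ is a large constant. Its volume satisfies $|\mathcal A|\le1/h$. A ball of the same volume therefore has radius at most
$$r_0=\pi^{-1/2}(n!/h)^{1/(2n)}=\sqrt{nN_h}\,(1+O(\ln n/n)).$$

Let $\mathcal A'$ be the $\sqrt\gamma$-neighborhood of $\mathcal A$. The Brunn–Minkowski inequality [22] states that $|\cdot|^{1/(2n)}$ is superadditive under Minkowski sums in $\mathbb R^{2n}$. It gives
$$|\mathcal A'|\ge|\mathcal A|\,(1+\sqrt\gamma/r_0)^{2n}\ge|\mathcal A|\exp\big(2\sqrt{n\gamma/N_h}-C\gamma\big).$$
On the other hand, $\ln q+\|y\|^2/t$ is convex. Its tangent planes at points of $\mathcal A$ show that, on $\mathcal A'$,
$$\ln q\ge\ln h-2\sqrt{n\gamma/N_h}+C_2\gamma-\gamma/a .$$
Since $q$ has mass one, these bounds imply $h|\mathcal A|\le e^{-(C_2-C)\gamma}$. For large $C_2$, the set $\mathcal A$ thus has $q$-measure at most $e^{-3\gamma}$.

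The exceptional sets have total $q$-measure at most $Cne^{-3\gamma}\le e^{-2\gamma}$. Outside them, $\|\nabla\ln q\|^2\ge4n/N[q]-C\sqrt{n\gamma}$. Substitution into (11) proves (26).

*5) Proof of (c).* Fix $t\in[a,b]$ and $i$. Where $\Lambda_i\le\gamma$, we have $p_i\le e^\gamma q_i$. Apply step 4 to $q_i$ and sum over the $2^i$ prefixes. The probability that $Y_t$ lies in the ball, $\Lambda_i(t)\le\gamma$, and (26) fails for $q_i$ is then at most $2e^{-\gamma}$. By Fubini's theorem and Markov's inequality, w.h.p. the set of such times has length at most $n^{-20}$, for every $i$.

On an interval as in (c), we have $N[q_i]=N[p_i]e^{\Lambda_i/n}\le C$. Also $Q[q_i]\ge-C$ at the exceptional times. Since $d\sqrt\theta=\eta^2\theta$, it follows that
$$\int_s^t\big(Q[q_i]-2^{i/n}\big)\ge-C\eta^2\theta. \tag{27}$$

Let $U=N[q_i]-N[p_i]$. On the interval, $U_v=N_v\Lambda_i(v)/n+O(\theta^2)$. Given $W$, Itô's formula yields
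$$\int_s^tQ[p_i]=\int_s^tQ[q_i]+U_s-U_t+\int_s^t\nabla U\cdot dB, \tag{28}$$
where $\nabla U=\frac1n\big(N[q_i]\nabla\Lambda_i-U\nabla\ln p_i\big)$. By (24), the quadratic variation of the last term is at most
$$Cn^{-2}(\gamma+\theta^2nd)\le C\gamma/n^2 .$$

Apply the exponential supermartingale inequality, with parameter $n\sqrt{\ln n/\gamma}$, to every index and grid interval. W.h.p., on each interval satisfying this bound on the quadratic variation, the last term of (28) is at least $-C\sqrt{\gamma\ln n}/n=-o(\theta)$. Combining (23), (27) and (28) proves (12). ∎

### E. Proof of Proposition 5

Add $\omega\theta j$ to the bracket, so that each point $z_l$ costs $\theta(F(z_l)+\omega)$. We may assume $j=O(1/\delta)$, since otherwise these costs already exceed $\Phi(\omega)\delta^2$. Then $\mathcal Z$ has length $O(d/\delta)=o(1)$.

Fix a large constant $A_0$. Cut each component of $[t_1,t_2]\setminus\mathcal Z$ longer than $2A_0\delta$ into pieces with lengths in $[A_0\delta,2A_0\delta]$. Keep the shorter components whole.

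Consider one resulting interval $I$, of length $\ell$, on which $L_1$ has total jump $S_I$. Clip $L_1$ to the range of $R^*$ on $I$. This increases neither $H_t(L_1)$ nor $S_I$. After clipping,
$$H_t(L_1)=(1+o(1))\frac f2(L_1-R^*)^2 .$$
The function $L_1$ is within $S_I$ of a constant, and $R^*$ has derivative $f'/f$. Hence
$$\|L_1-R^*\|_{L^2(I)}\ge\min_I\Big|\frac{f'}f\Big|\frac{\ell^{3/2}}{\sqrt{12}}-S_I\sqrt\ell .$$
Squaring, and using $\ell^2=O(\delta^2)=o(d)$, gives
$$\int_IH_t(L_1)\,dt+\nu dS_I\ge(1-o(1))\alpha\ell^3 ,$$
where $\alpha$ is evaluated at any point of $I$.

Every uncut component, except possibly the first, begins at $z_l+d$ for a different $l$. Adding the cost of that point gives at least $(1-o(1))(\alpha\ell^3+\theta(F+\omega))$. This is at least $(1-o(1))\ell$ times the right side of (4).

A cut piece satisfies the same bound without any point cost when $A_0$ is large, because $\alpha\ell^3\ge\alpha A_0^2\delta^2\ell$. The intervals accounted for cover all of $[t_1,t_2]$ except a set of length $o(1)$. Summing over them gives $(\Phi(\omega)-o(1))\delta^2$. ∎
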